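# Sharp Rates in the Zero Noise Limit of Bayesian Semi-Supervised Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dunlop, Slepčev, Stuart and Thorpe showed that the continuum probit and Bayesian level set posteriors have a common limit as the label noise $\gamma$ vanishes. The speed of this convergence is determined here, for labels given on an interior region of positive volume in $\mathbb R^d$ and for every prior exponent $\alpha>d/2$. Whatever the shape of the region, the distance to the limit is at least of order $\gamma^{2/\kappa}$ for the level set method and $\gamma^{2/(\kappa+2)}$ for probit, where $\kappa=\kappa(\alpha,d)$ is explicit. Matching upper bounds hold in total variation when the region has a smooth boundary. At $\alpha=d/2+2$ a power of a logarithm also appears, and its exponent is identified. The two algorithms thus converge at different rates, and no choice of $\alpha$ improves on $\gamma^{4/(d+1)}$ and $\gamma^{4/(d+5)}$ respectively. The lower bounds persist for graph posteriors in the large data limit.

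## 1. Introduction

### 1.1. Context

In graph based semi-supervised learning, binary labels on some of the feature vectors $x_1,\dots,x_n\in\mathbb R^d$ are extended to the others as the sign of a latent function $u$. The Bayesian formulations of [2] give $u$ a Gaussian prior built from a graph Laplacian. The labels enter through the probit likelihood or the level set likelihood of [13], each with a noise level $\gamma$.

Dunlop, Slepčev, Stuart and Thorpe [8] identified the continuum counterparts of these models, in which the prior covariance is $(\mathcal L+\tau^2I)^{-\alpha}$ for a weighted Laplacian $\mathcal L$. For $\alpha>d$ they proved that both posteriors converge weakly, as $\gamma\to0$, to the prior conditioned on the observed signs [8, section 4.3]. Their argument uses dominated convergence and gives no rate. We ask how fast the convergence can be. The answer determines how small $\gamma$ must be before either posterior can replace the conditioned measure, or the other posterior.

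Related work treats continuum limits of graph priors and posteriors [9, 20], well-posedness with finitely many labels [21], and small noise consistency on finite clustered graphs [1, 12]. We know of no rate, upper or lower, for the continuum zero noise limit. With finitely many labels the question is elementary: the error is $O(\gamma)$ for probit and $O(e^{-c/\gamma^2})$ for the level set method. Both bounds fail when the labels fill a region, because $u$ can then take the wrong sign on a small set at little cost.

The size of this set depends on the behaviour of a Gaussian field near its minimum. For fractional Brownian motion, that behaviour is tied to the discretization error of the maximum [3, 5] and to the persistence exponents of Molchan [16], which underlie the first of our three regimes. Recently Mönch [17] obtained sharp persistence asymptotics for rough fractional Brownian motion, and Ota [18] obtained sharp bounds for near-maximizers of Gaussian processes.

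We need two-sided volume estimates for fields of arbitrary smoothness which are neither stationary nor self-similar. We must also treat minima on the boundary of the labelled region, since these determine the rate for differentiable fields. Our main tool is the comparison of a measure with two opposite shifts of itself. This device is borrowed from Mermin–Wagner arguments [15, 19]; see also [7].

### 1.2. Our Contribution

- We find the volume of the set on which a draw from the prior is within $h$ of its minimum. Its scaling changes at $\alpha=d/2+1$ and at $\alpha=d/2+2$. See Theorem 2.1.
- We prove lower bounds on the distance of both posteriors from their limit, for labelled regions of any shape, and matching upper bounds for smooth regions. The bounds hold jointly in the noise level and the number of labelled samples. See Theorem 3.1.
- We show that corners slow the convergence, and that for irregular regions it can be arbitrarily slow. See Proposition 3.3.
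- We transfer the lower bounds to large graphs. See Theorem 4.1.

### 1.3. Paper Structure

Section 2 introduces the prior and states the volume estimate. Section 3 gives the rates in function space, and section 4 treats graphs. Section 5 concludes. The proofs are collected in the Appendix, section 6.

## 2. Key Volume and Its Scaling

### 2.1. Continuum Setting

**Assumptions 1 (on the prior).** The set $\Omega\subset\mathbb R^d$, $d\ge2$, is open, bounded and connected, with $C^{1,1}$ boundary. The probability measure $\mu$ on $\Omega$ has a smooth density $\rho$, bounded above and below by positive constants. Finally $\tau>0$ and $\alpha>d/2$.

Let $\mathcal Lu=-\rho^{-1}\nabla\cdot(\rho^2\nabla u)$, with Neumann boundary conditions, and let $\mathcal L_\tau=\mathcal L+\tau^2I$. The prior is $\nu_0=N(0,\mathcal L_\tau^{-\alpha})$ on $L^2_\mu$. The eigenvalues of $\mathcal L$ satisfy $\lambda_k\asymp k^{2/d}$ for $k\geq 2$, so this measure exists exactly when $\alpha>d/2$. We write $\mathbb P$ and $\mathbb E$ for probability and expectation under $\nu_0$.

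**Assumptions 2 (on the labels).** The Borel sets $\Omega^\pm$ have positive volume, and their closures are disjoint and contained in $\Omega$. The labels are $y=\pm1$ on $\Omega^\pm$.

This is Labelling Model 1 of [8], with the labels kept away from $\partial\Omega$. Let $\Omega'=\Omega^+\cup\Omega^-$, and let $\mu'$ be the restriction of $\mu$ to $\Omega'$. The next condition is needed only for upper bounds on the rates.

**Assumptions 3 (smooth regions).** The sets $\Omega^\pm$ are open with $C^2$ boundary.

Constants, including those implicit in $\lesssim$ and $\asymp$, may depend on $\Omega,\rho,\alpha,\tau,\Omega^\pm$ and on fixed exponents.

### 2.2. The Near-Minimal Set

For $u\sim\nu_0$ define
$$M=\operatorname*{ess\,inf}_{\Omega'}yu,\qquad V(h)=\mu'\{yu\le M+h\},\qquad Q(s)=\inf\{h\ge0:V(h)\ge s\}.$$
Set
$$\beta=\alpha-\frac d2,\qquad \kappa=\frac1{\min\{\beta,1\}}+\frac{d-1}{\min\{\beta,2\}},\qquad F_\vartheta(h)=\frac{h^\kappa}{\log^\vartheta(1/h)}.$$
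If $\beta\neq2$, let $\vartheta_-=\vartheta_+=0$. If $\beta=2$, fix any numbers $0\le\vartheta_-<\frac{d-1}4<\vartheta_+$.

**Theorem 2.1.** *Let Assumptions 1–2 hold. There are $c,C,h_0,s_0>0$ such that:*

*(i) $\mathbb P\big(V(h)\le CF_{\vartheta_-}(h)\big)\ge c$ for all $0<h\le h_0$;*

*(ii) if Assumptions 3 also hold, then $\mathbb E\,Q(s)\le C\big(s\log^{\vartheta_+}(1/s)\big)^{1/\kappa}$ for all $0<s\le s_0$.*

The proof is in sections 6.2 and 6.3.

**Remark 2.2.** The exponent has a geometric meaning. For $\beta\le1$ the near-minimal set has the volume of a ball of radius $h^{1/\beta}$. For $\beta>1$, with positive probability, the minimum lies on $\partial\Omega'$ and the gradient there is nonzero. The set then has thickness $h$ in one direction and width $h^{1/\min\{\beta,2\}}$ in the others. At $\beta=2$ the curvature near the minimum grows roughly like $\sqrt{\log(1/h)}$.

## 3. Function Space Formulations

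### 3.1. Probit and Bayesian Level Set

Let $\Psi$ be the standard normal distribution function and $S$ the sign function. The two models correspond to the nonincreasing losses
$$\ell_{\rm p}(t)=-\log\Psi(t/\gamma),\qquad \ell_{\rm ls}(t)=\frac{|1-S(t)|^2}{2\gamma^2}.$$
Let $\mu_n$ be the empirical measure of $n$ independent samples from $\mu$, and put $\mu_\infty=\mu$. Expectation over the samples is denoted by $\mathbf E$. For $\bullet\in\{\mathrm p,\mathrm{ls}\}$ and $n\le\infty$ define
$$\Phi_\bullet^{\gamma,n}(u)=\int_{\Omega'}\ell_\bullet(yu)\,d\mu_n,\qquad \nu_\bullet^{\gamma,n}(du)\propto e^{-\Phi_\bullet^{\gamma,n}(u)}\nu_0(du).$$
For $n=\infty$ these are the posteriors $\nu_{\rm p,1}$ and $\nu_{\rm ls,1}$ of [8]. Their zero noise limit is
$$\nu_1=\nu_0(\,\cdot\mid yu>0\text{ a.e. on }\Omega').$$

### 3.2. Small Noise Limit

Define
$$\delta_{\rm ls}(\vartheta)=\Big(\gamma^2\log^\vartheta\frac1\gamma\Big)^{\frac1\kappa}+\Big(\frac{\log^\vartheta n}n\Big)^{\frac1\kappa},\qquad 
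\delta_{\rm p}(\vartheta)=\Big(\gamma^2\log^\vartheta\frac1\gamma\Big)^{\frac1{\kappa+2}}+\Big(\frac{\log^\vartheta n}n\Big)^{\frac1\kappa},$$
omitting the second terms when $n=\infty$. Let $\mathsf m(u)=\min\{1,\max\{M,0\}\}$. This functional is bounded and $1$-Lipschitz in the supremum norm, so the lower bound below also limits the speed of weak convergence.

**Theorem 3.1.** *Let Assumptions 1–2 hold. There are $c,C,\gamma_0,n_0>0$ such that, for $0<\gamma\le\gamma_0$, $n_0\le n\le\infty$ and $\bullet\in\{\mathrm p,\mathrm{ls}\}$,*
$$\mathbf E\,d_{\rm TV}(\nu_\bullet^{\gamma,n},\nu_1)\ \ge\ \mathbf E\,\big|\nu_\bullet^{\gamma,n}(\mathsf m)-\nu_1(\mathsf m)\big|\ \ge\ c\,\delta_\bullet(\vartheta_-).$$
*If Assumptions 3 also hold, then*
$$\mathbf E\,d_{\rm TV}(\nu_\bullet^{\gamma,n},\nu_1)\le C\,\delta_\bullet(\vartheta_+).$$

The proof is in section 6.4. For smooth regions and $n=\infty$ the distances have the following orders.

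| $\beta=\alpha-d/2$ | Level set | Probit |
|---|---|---|
| $0<\beta\le1$ | $\gamma^{2\beta/d}$ | $\gamma^{2\beta/(d+2\beta)}$ |
| $1<\beta<2$ | $\gamma^{2\beta/(d-1+\beta)}$ | $\gamma^{2\beta/(d-1+3\beta)}$ |
| $\beta=2$ | $\gamma^{\frac4{d+1}}(\log\frac1\gamma)^{\frac{d-1}{2(d+1)}+o(1)}$ | $\gamma^{\frac4{d+5}}(\log\frac1\gamma)^{\frac{d-1}{2(d+5)}+o(1)}$ |
| $\beta>2$ | $\gamma^{4/(d+1)}$ | $\gamma^{4/(d+5)}$ |

**Remark 3.2.** By the triangle inequality, the last column is also the order of the distance between the two posteriors. Since $\kappa\ge(d+1)/2$, for every $\alpha$ and every labelled region, a small error $\delta$ requires $\gamma\lesssim\delta^{(d+1)/4}$ for the level set method and $\gamma\lesssim\delta^{(d+5)/4}$ for probit. The proof also shows that, under Assumptions 1–2 alone, $\nu_\bullet^{\gamma,\infty}\to\nu_1$ in total variation. Thus the condition $\alpha>d$ of [8] is not needed for interior labels.

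### 3.3. Effect of Label Geometry

Assumptions 3 cannot be dropped from the upper bound, as the following result, proved in section 6.5, shows.

**Proposition 3.3.** *Let Assumptions 1 hold.*

*(i) If $\beta>1$ and $\Omega^\pm$ are convex polytopes satisfying Assumptions 2, then both bounds of Theorem 3.1 hold with $\kappa$ replaced by $d$ and $\vartheta_\pm=0$.*

*(ii) For every function $\omega(\gamma)$ tending to $0$ as $\gamma\to0$, there are open sets $\Omega^\pm$ satisfying Assumptions 2 such that $d_{\rm TV}(\nu_\bullet^{\gamma,\infty},\nu_1)\ge\omega(\gamma)$ for both models and all small $\gamma$.*

## 4. Graph Based Formulations

Let $\eta\ge0$ be nonincreasing, positive and continuous at $0$, with $\sigma_\eta=\frac1d\int_{\mathbb R^d}\eta(|z|)|z|^2dz<\infty$. Let $L$ be the unnormalized graph Laplacian with weights $\varepsilon_n^{-d}\eta(|x_i-x_j|/\varepsilon_n)$, and put $s_n=2/(\sigma_\eta n\varepsilon_n^2)$. The graph prior $\nu_0^{(n)}$ has Lebesgue density proportional to
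$$\exp\Big(-\tfrac12\big\langle u,(s_nL+\tau^2I)^\alpha u\big\rangle_{\mu_n}\Big).$$
Define
$$\pi_\bullet^{\gamma,n}\propto e^{-\Phi_\bullet^{\gamma,n}}\nu_0^{(n)},\qquad \pi^n=\nu_0^{(n)}(\,\cdot\mid B_n),\qquad B_n=\{u:y(x_j)u(x_j)>0\text{ for all }x_j\in\Omega'\}.$$
The measure $\pi_{\rm ls}^{\gamma,n}$ is the graph level set posterior of [8]. The measure $\pi_{\rm p}^{\gamma,n}$ is the graph probit posterior under the scaling which corresponds to $\nu_{\rm p,1}$.

For fixed $n$ both converge to $\pi^n$ as $\gamma\to0$, and the level set posterior does so exponentially fast. This speed is lost on large graphs.

**Theorem 4.1.** *Let Assumptions 1–2 hold. Suppose that*
$$\frac{(\log n)^{p_d}}{n^{1/d}}\ll\varepsilon_n\ll n^{-\frac1{2\alpha}},$$
*where $p_2=3/4$ and $p_d=1/d$ for $d\ge3$. Then, with probability one, for all $\gamma\le\gamma_0$ and both models,*
$$\liminf_{n\to\infty}d_{\rm TV}(\pi_\bullet^{\gamma,n},\pi^n)\ge c\,\delta_\bullet(\vartheta_-)\big|_{n=\infty}.$$

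The proof is in section 6.6.

## 5. Conclusions

The zero noise limit of [8] holds in total variation, at a polynomial rate, for smooth interior labelled regions. The rate is slower for probit than for the level set method, deteriorates with dimension, and stops improving once $\alpha>d/2+2$. No other shape of interior region gives a better exponent.

Our bounds match up to constants except at $\alpha=d/2+2$, where an arbitrarily small power of a logarithm separates them. We have not treated $\tau=0$ or labelled regions meeting $\partial\Omega$. For the graph prior we have proved only lower bounds.

## References

[1] A. L. Bertozzi, B. Hosseini, H. Li, K. Miller and A. M. Stuart, *Posterior consistency of semi-supervised regression on graphs*, arXiv:2007.12809.

[2] A. L. Bertozzi, X. Luo, A. M. Stuart and K. C. Zygalakis, *Uncertainty quantification in graph-based classification of high dimensional data*, arXiv:1703.08816.

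[3] K. Bisewski and G. Jasnovidov, *On the speed of convergence of discrete Pickands constants to continuous ones*, arXiv:2108.00756.

[4] V. I. Bogachev, *Gaussian Measures*, AMS, 1998.

[5] K. Borovkov, Y. Mishura, A. Novikov and M. Zhitlukhin, *Bounds for expected maxima of Gaussian processes and their discrete approximations*, Stochastics, 89 (2017).

[6] D. Burago, S. Ivanov and Y. Kurylev, *A graph discretization of the Laplace–Beltrami operator*, J. Spectr. Theory, 4 (2014).

[7] B. Dembin, D. Elboim, D. Hadas and R. Peled, *Minimal surfaces in random environment*, arXiv:2401.06768.

[8] M. M. Dunlop, D. Slepčev, A. M. Stuart and M. Thorpe, *Large data and zero noise limits of graph-based semi-supervised learning algorithms*, arXiv:1805.09450.

[9] N. García Trillos and D. Sanz-Alonso, *Continuum limits of posteriors in graph Bayesian inverse problems*, SIAM J. Math. Anal., 50 (2018).

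[10] N. García Trillos and D. Slepčev, *On the rate of convergence of empirical measures in ∞-transportation distance*, Canad. J. Math., 67 (2015).

[11] N. García Trillos and D. Slepčev, *A variational approach to the consistency of spectral clustering*, Appl. Comput. Harmon. Anal., 45 (2018).

[12] F. Hoffmann, B. Hosseini, Z. Ren and A. M. Stuart, *Consistency of semi-supervised learning algorithms on graphs: probit and one-hot methods*, arXiv:1906.07658.

[13] M. A. Iglesias, Y. Lu and A. M. Stuart, *A Bayesian level set method for geometric inverse problems*, Interfaces Free Bound., 18 (2016).

[14] J. Kim and D. Pollard, *Cube root asymptotics*, Ann. Statist., 18 (1990).

[15] P. Miłoś and R. Peled, *Delocalization of two-dimensional random surfaces with hard-core constraints*, Comm. Math. Phys., 340 (2015).

[16] G. M. Molchan, *Maximum of a fractional Brownian motion: probabilities of small values*, Comm. Math. Phys., 205 (1999).

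[17] C. Mönch, *Local structure at the maximum and sharp persistence asymptotics of rough fractional Brownian motion*, arXiv:2607.21374.

[18] H. Ota, *Sharp bounds for near-maximizers of Gaussian processes*, arXiv:2611.16233.

[19] C.-E. Pfister, *On the symmetry of the Gibbs states in two dimensional lattice systems*, Comm. Math. Phys., 79 (1981).

[20] D. Sanz-Alonso and R. Yang, *The SPDE approach to Matérn fields: graph representations*, arXiv:2004.08000.

[21] A. Weihs and M. Thorpe, *Consistency of fractional graph-Laplacian regularization in semi-supervised learning with finite labels*, arXiv:2303.07818.

## 6. Appendix

Balls are closed, $|E|$ is the volume of a set $E$, and $E^r$ is its closed $r$-neighbourhood. The symbol $\partial^k$ denotes any partial derivative of order $k$. We fix a smooth $\varphi:\mathbb R^d\to[0,1]$, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. For small $r$ we write $\Lambda=\log(1/r)$.

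### 6.1. Local Structure of the Prior

Let $\mathcal H^s$ be the domain of $\mathcal L_\tau^{s/2}$, with norm $\|\mathcal L_\tau^{s/2}f\|_{L^2_\mu}$, and let $H^s=H^s(\mathbb R^d)$. The Cameron–Martin space of $\nu_0$ is $\mathcal H^\alpha$. For $\chi\in C_c^\infty(\Omega)$ and $s\ge0$,
$$\|\chi f\|_{\mathcal H^s}\lesssim\|f\|_{H^s},\qquad \|\chi f\|_{H^s}\lesssim\|f\|_{\mathcal H^s}.\tag{6.1}$$
For even integers $s$, the first bound holds because $\mathcal L_\tau^{s/2}$ is a differential operator, and the second is interior elliptic regularity. Interpolation gives all $s\ge0$.

Choose $Y\in C_c^\infty(\Omega)$ equal to $\pm1$ near $\overline{\Omega^\pm}$, and an open set $U\supset\overline{\Omega'}$ on which $Y^2=1$. We work with $v=Yu$, extended by zero, which equals $yu$ on $\Omega'$. Let $v=\sum_{j\ge0}v_j$, with $v_j=\psi_j*v$, be its standard Littlewood–Paley decomposition.

**Lemma 6.1.** *The series $\sum_jv_j$ converges locally uniformly almost surely, and $\|v\|_\infty$ has all moments. If $\beta>1$, the same holds for the gradients. Uniformly in $x,z\in\mathbb R^d$ and $i\le j$,*
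$$\big|\mathbb E[\partial^kv_i(x)\,\partial^kv_j(x)]\big|\lesssim2^{(i+j)(k-\beta)}2^{-\alpha(j-i)},\tag{6.2}$$
$$\big|\partial_z^l\,\mathbb E[\partial^kv_j(x)\,v(z)]\big|\lesssim2^{j(k+l-2\beta)}.\tag{6.3}$$

*Proof.* The covariance operator of $v$ on $L^2(\mathbb R^d)$ is $\Sigma a=Y\mathcal L_\tau^{-\alpha}(Ya/\rho)$. By (6.1) it maps $H^{s-2\alpha}$ boundedly into $H^s$ for $s\ge2\alpha$. By symmetry it also does so for $s=0$.

The function $a_j=(\partial^k\psi_j)(x-\cdot)$ satisfies $\|a_j\|_{H^s}\lesssim2^{j(k+d/2+s)}$ for every real $s$. Hence
$$\|\Sigma a_j\|_{H^s}\lesssim2^{j(k+d/2+s-2\alpha)}\qquad(s=0\text{ or }s\ge2\alpha).$$
The left side of (6.2) is at most $\|a_i\|_{L^2}\|\Sigma a_j\|_{L^2}$, which gives (6.2).

By (6.2) and the Sobolev inequality on cubes of side $2^{-j}$, the supremum of $|\partial^kv_j|$ over a fixed ball has $L^p(\mathbb P)$ norm $\lesssim2^{j(k-\beta+d/p)}$ for $p>d$. Taking $p$ large proves the convergence and moment claims.

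Finally, (6.3) follows by applying $\|\partial^lf\|_\infty\lesssim\|f\|_{L^2}^{1-\theta}\|f\|_{H^s}^\theta$ to $f=\Sigma a_j$, with $s$ large and $\theta=(l+d/2)/s$. ∎

We use the Cameron–Martin formula [4] in the following form. If $\xi$ is centred and jointly Gaussian with $v$, then
$$\mathbb E\big[G(v)e^\xi\big]=e^{\mathbb E\xi^2/2}\,\mathbb E\,G\big(v+\mathbb E[\xi v(\cdot)]\big).\tag{6.4}$$
For $g\in H^\alpha$, (6.1) gives $\|Yg\|_{\mathcal H^\alpha}\lesssim\|g\|_{H^\alpha}$. So there is such a variable $\xi_g$ with
$$\mathbb E[\xi_gv(\cdot)]=g\ \text{ on }U,\qquad \mathbb E\xi_g^2\lesssim\|g\|_{H^\alpha}^2.$$
In particular, every smooth function on $\mathbb R^d$ agrees on $U$ with an element of the Cameron–Martin space of $v$. This has two standard consequences.

- **(S)** With positive probability, $v$ lies within any prescribed distance of any given smooth function, uniformly on $U$. If $\beta>1$, this holds in the $C^1$ norm.
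- **(D)** If $g_1,\dots,g_k$ are linearly independent polynomials, then $v=v'+\sum_i\zeta_ig_i$ on $U$, where $\zeta$ is a nondegenerate Gaussian vector independent of $v'$.

Let $K$ be the support of $\mu'$. By continuity, $M=\min_Kv$.

**Lemma 6.2.** *Let $A\subset C(K)$ be Borel, $g\in H^\alpha$, $\theta\in(0,1)$ and $t=(1-\theta)/\theta$. Then*
$$\mathbb P(v\in A)\le e^{Ct\|g\|_{H^\alpha}^2}\,\mathbb P(v-g\in A)^{1-\theta}\,\mathbb P(v+tg\in A)^\theta.$$

*Proof.* Write $\mathbf 1_A=(\mathbf 1_Ae^{-\xi_g})^{1-\theta}(\mathbf 1_Ae^{t\xi_g})^\theta$, and apply Hölder's inequality and (6.4). The resulting exponent is $\frac12(1-\theta+\theta t^2)\mathbb E\xi_g^2=\frac t2\mathbb E\xi_g^2$. ∎

### 6.2. Upper Bounds on the Volume

For $w\in C(K)$ define
$$N(w,h)=\{z\in K:w(z)\le\min_Kw+h\},\qquad A(x,r,h)=\{w:N(w,h)\cap B(x,r)\ne\emptyset\}.$$
Write $N(h)=N(v,h)$. Then $V(h)=\mu'(N(h))$ and
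$$\mathbb E|N(h)^r|=\int\mathbb P\big(v\in A(x,r,h)\big)\,dx.$$
Let $x_*$ be the lexicographically first minimizer of $v$ on $K$.

**Lemma 6.3.** *Uniformly in deterministic $f\in C(K)$, $r>0$ and $h\ge0$,*
$$\int\mathbb P\big(v+f\in A(x,r,h)\big)\,dx\lesssim\max\{r,h^{1/\beta}\}^d.$$

*Proof.* By monotonicity it suffices to take $h=r^\beta$. Denote the integral in this case by $r^dT(r)$. Since $K$ is bounded, $T(r)\le C_0$ for $r\ge1$.

Let $r<1$, let $w=v+f$, and let $z_*$ be the first minimizer of $w$ on $K$. The bump $g=2r^\beta\varphi((\cdot-x)/r)$ satisfies $\|g\|_{H^\alpha}\lesssim r^{\beta+d/2-\alpha}=1$.

If $w+g\in A(x,r,r^\beta)$, then some $z\in K\cap B(x,r)$ satisfies
$$w(z)+2r^\beta\le w(z_*)+g(z_*)+r^\beta.$$
This forces $g(z_*)>0$, so $|z_*-x|\le2r$.

If $w-g\in A(x,r,r^\beta)$, then some $z\in K\cap B(x,r)$ satisfies $w(z)\le\min_Kw+3r^\beta$. So $w\in A(x,R,R^\beta)$, where $R=3^{1/\beta}r$.

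Lemma 6.2 with $\theta=1/2$ now gives
$$\mathbb P\big(w\in A(x,r,r^\beta)\big)\lesssim\mathbb P(|z_*-x|\le2r)^{1/2}\,\mathbb P\big(w\in A(x,R,R^\beta)\big)^{1/2}.$$
Integrate in $x$ and use the Cauchy–Schwarz inequality. Since $\int\mathbb P(|z_*-x|\le2r)\,dx=|B(0,2r)|$, we obtain
$$T(r)^2\le C_1T(3^{1/\beta}r).$$
Induction over the ranges $r\ge3^{-k/\beta}$ yields $T\le\max\{C_0,C_1\}$. ∎

At $\beta=2$ we also need to let the drift depend on $x$.

**Lemma 6.4.** *Let $\beta=2$ and let $r$ be small. Let $(g_x)$ be a measurable family of deterministic functions in $C^2(\mathbb R^d)$, with gradients and Hessians bounded in norm by $\Lambda$. Then*
$$\int\mathbb P\big(v+g_x\in A(x,r,\Lambda r^2)\big)\,dx\lesssim r^d\Lambda^{3d/2}.$$

*Proof.* Only $x\in K^r$ contribute. The paraboloid
$$P_x(z)=g_x(x)+\nabla g_x(x)\cdot(z-x)+\Lambda|z-x|^2$$
lies above $g_x$ everywhere, and exceeds it by at most $2\Lambda r^2$ on $B(x,r)$. The event in the statement therefore implies $v+P_x\in A(x,r,3\Lambda r^2)$.

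By (D), write $v(z)=v'(z)+\zeta\cdot z$ on $K$. Let $\zeta'$ be an independent copy of $\zeta$. Then $v''(z)=v'(z)+\zeta'\cdot z$ has the law of $v$ on $K$. Up to an additive constant,
$$v+P_x=v''+\Lambda|\cdot-X|^2,\qquad X=x-\frac{\zeta-\zeta'+\nabla g_x(x)}{2\Lambda}.$$
Given $(v',\zeta')$, the vector $X$ has density $\lesssim\Lambda^d$. Also $\mathbb P(|X-x|>1)\lesssim e^{-c\Lambda^2}$. The integral is thus at most a constant times
$$e^{-c\Lambda^2}+\Lambda^d\int_{\operatorname{dist}(q,K)\le2}\int\mathbb P\big(v+\Lambda|\cdot-q|^2\in A(x,r,3\Lambda r^2)\big)\,dx\,dq.$$
By Lemma 6.3 the inner integral is $\lesssim(r\sqrt\Lambda)^d$. Finally, $e^{-c\Lambda^2}\lesssim r^d$. ∎

**Lemma 6.5.** *(i) For small $h$, $\mathbb E\operatorname{diam}N(h)\lesssim\sqrt h$.*

*(ii) If $\beta=2$ and $\theta\in(0,1)$, then $\mathbb E|N(h)^r|\lesssim r^d\Lambda^{3d\theta/2}$ for $h=r^2\sqrt\Lambda$ and small $r$.*

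*Proof.* (i) We tilt the field, as in the uniqueness argument of [14]. Let $M_i(t)=\min_{z\in K}(v(z)+tz_i)$. For $z,z'\in N(h)$ and $t>0$,
$$t(z_i'-z_i)\le2h+2M_i(0)-M_i(t)-M_i(-t).$$
By (6.4), $\mathbb EM_i(t)=\mathbb E[Me^{t\xi-t^2\mathbb E\xi^2/2}]$ for a Gaussian variable $\xi$. This is a smooth function of $t$, so the right side above has expectation $2h+O(t^2)$. Take $t=\sqrt h$ and sum over $i$.

(ii) Fix $j_0$ with $2^{-j_0}\ge1+\operatorname{diam}\Omega$. Let $J=\lceil\log_2(1/r)\rceil$ and
$$b(z)=\sum_{j=j_0}^J|z|^2\varphi(2^jz).$$
Counting terms gives $0\le b(z)\lesssim\Lambda|z|^2$, $|\nabla b|\lesssim1$ and $|\nabla^2b|\lesssim\Lambda$. It also gives
$$b(z)\ge|z|^2\ \text{ for }|z|\le2^{-j_0},\qquad b(z)\gtrsim\Lambda|z|^2\ \text{ for }|z|\le\sqrt r.\tag{6.5}$$
The Fourier transform of $b$ is $\hat b(q)=\sum_j2^{-j(d+2)}\hat b_0(2^{-j}q)$, where $b_0(z)=|z|^2\varphi(z)$. Since $\hat b_0$ is a Schwartz function,
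$$|\hat b(q)|\lesssim(1+|q|)^{-d-2}\min\{1,2^J/|q|\}.$$
As $2\alpha=d+4$, it follows that $\|b\|_{H^\alpha}^2\lesssim\Lambda$. Thus $g_x=b(\cdot-x)/\sqrt\Lambda$ has bounded $H^\alpha$ norm.

Suppose that $v-g_x\in A(x,r,h)$. Then $g_x(x_*)\le g_x(z)+h$ for some $z\in K\cap B(x,r)$, and hence $b(x_*-x)\lesssim r^2\Lambda$. The first bound in (6.5) gives $|x_*-x|\le\sqrt r$, and the second improves this to $|x_*-x|\lesssim r$. Therefore
$$\int\mathbb P\big(v-g_x\in A(x,r,h)\big)\,dx\lesssim r^d.$$
For $t=(1-\theta)/\theta$ and small $r$, Lemma 6.4 applies to $tg_x$ and gives
$$\int\mathbb P\big(v+tg_x\in A(x,r,h)\big)\,dx\lesssim r^d\Lambda^{3d/2}.$$
Combine these using Lemma 6.2 and Hölder's inequality in $x$. ∎

*Proof of Theorem 2.1(i).* For $\beta\le1$, Lemma 6.3 gives $\mathbb EV(h)\lesssim h^{d/\beta}$, and Markov's inequality suffices.

Let $\beta>1$. By (S), the event $G=\{\partial v/\partial z_1>1/2\text{ on }U\}$ has positive probability. Take $r$ so small that $K^{2r}\subset U$. On $G$, for $x\in N(h)^r$, every line parallel to the first axis meets $N(h)\cap B(x,r)$ in length at most $2h$. So $|N(h)\cap B(x,r)|\lesssim hr^{d-1}$. Integrating over $x\in N(h)^r$ gives
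$$V(h)\lesssim|N(h)|\lesssim\frac hr\,|N(h)^r|\qquad\text{on }G.\tag{6.6}$$

If $\beta\ne2$, take $r=h^{1/\min\{\beta,2\}}$. Use Lemma 6.3 when $\beta<2$, and Lemma 6.5(i) when $\beta>2$. By Markov's inequality, $|N(h)^r|\lesssim r^d$ with probability at least $1-\mathbb P(G)/2$. Hence (6.6) gives $V(h)\lesssim hr^{d-1}=h^\kappa$ with probability at least $\mathbb P(G)/2$.

If $\beta=2$, choose $r$ with $h=r^2\sqrt\Lambda$. The same argument with Lemma 6.5(ii) gives
$$V(h)\lesssim h^\kappa\big(\log(1/h)\big)^{3d\theta/2-(d-1)/4}$$
with probability at least $\mathbb P(G)/2$. Take $\theta$ small. ∎

### 6.3. Lower Bounds on the Volume

A uniform modulus of continuity would lose logarithmic factors, so we estimate the regularity of $v$ at the random point $x_*$ itself. Define
$$\omega_1(r)=\sup_{|z|\le r}|v(x_*+z)-v(x_*)|,\qquad\omega_2(r)=\sup_{|z|\le r}|v(x_*+z)+v(x_*-z)-2v(x_*)|.$$

**Lemma 6.6.** *Let $r$ be small. If $k\in\{1,2\}$ and $\beta\ne k$, then $\mathbb E\omega_k(r)\lesssim r^{\min\{\beta,k\}}$. If $\beta=2$, then $\mathbb E\omega_2(r)\lesssim r^2\sqrt\Lambda\log\Lambda$.*

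*Proof.* Put $r_j=2^{-j}$. For deterministic $q\in\mathbb R^d$ and an order $l$, let $\xi(x)=r_j^{l-\beta}\partial^lv_j(x+q)$. By Lemma 6.1,
$$\mathbb E\xi(x)^2\lesssim1,\qquad \|\mathbb E[\xi(x)v(\cdot)]\|_\infty\lesssim r_j^\beta.$$
The event $|x-x_*|\le r_j$ implies $v\in A(x,r_j,0)$. Hence (6.4) gives
$$\mathbb E\big[\mathbf 1_{\{|x-x_*|\le r_j\}}e^{\pm\xi(x)}\big]\lesssim\mathbb P\big(v\in A(x,r_j,Cr_j^\beta)\big).$$
Integrating in $x$ and using Lemma 6.3, we find
$$\mathbb E\int_{B(x_*,r_j)}e^{|\xi(x)|}\,dx\lesssim r_j^d.$$
Apply this at orders $l$ and $l+1$, and use the embedding $W^{1,p}\subset L^\infty$ on a ball. For $p>d$ we obtain, uniformly in $q$ and $j$,
$$\mathbb E\sup_{B(x_*+q,r_j)}|\partial^lv_j|^p\lesssim r_j^{p(\beta-l)}.\tag{6.7}$$

For $r_j<r$, cover $B(x_*,r)$ by $O((r/r_j)^d)$ balls of the form in (6.7). Then
$$\mathbb E\sup_{B(x_*,r)}|v_j|\lesssim(r/r_j)^{d/p}r_j^\beta.$$
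If also $p>d/\beta$, these terms sum to $O(r^\beta)$.

For $r_j\ge r$, Taylor's formula and (6.7) bound the expected contribution of $v_j$ to $\omega_k(r)$ by $Cr^kr_j^{\beta-k}$. When $\beta\neq k$ these terms sum to $O(r^{\min\{\beta,k\}})$. This proves the first claim.

Now let $\beta=2$, $B=B(x_*,r)$ and $D=\sum_{r_j\ge r}\nabla^2v_j$. The terms with $r_j\ge r$ contribute at most a constant times
$$r^2|B|^{-1}\int_B|D|\,dx+r^3\sup_B|\nabla D|$$
to $\omega_2(r)$. By (6.7) the second term has expectation $O(r^2)$.

For the first term, let $\xi(x)$ now denote an entry of $D(x)/\sqrt\Lambda$. Its variance is bounded, by (6.2). By (6.3), the first and second derivatives of $g_x=\pm\mathbb E[\xi(x)v(\cdot)]$ are $O(\sqrt\Lambda)$. Formula (6.4) and Lemma 6.4 therefore give
$$\mathbb E\,|B|^{-1}\int_Be^{|\xi(x)|}\,dx\lesssim\Lambda^{3d/2}.$$
By Jensen's inequality, $\mathbb E\,|B|^{-1}\int_B|\xi|\lesssim\log\Lambda$. This proves the second claim. ∎

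For $\beta=1$, second differences do not control the slope at a minimum near $\partial K$. The next lemma supplies this control.

**Lemma 6.7.** *Under Assumptions 3, $\mathbb E[M-\min_{K^r}v]\lesssim r$ for small $r$.*

*Proof.* Choose $X\in C_c^\infty(U;\mathbb R^d)$ whose outward normal component on $\partial K$ is at least $2$. For small $r$, the map $\mathrm{Id}-rX$ is a diffeomorphism of $\Omega$ which sends $K^r$ into $K$. Its inverse $\Theta$ satisfies $K^r\subset\Theta(K)$ and $\|\Theta-\mathrm{Id}\|_{C^k}\lesssim r$ for each $k$.

Let $Tf=f\circ\Theta$. Its norm on $L^2_\mu$ is at most $1+Cr$. For an integer $k$, the operator $T^{-1}\mathcal L_\tau^kT-\mathcal L_\tau^k$ is a differential operator of order at most $2k$. Its coefficients are $O(r)$ and are supported in $\operatorname{supp}X$. By (6.1), $T$ has norm at most $1+Cr$ on $\mathcal H^{2k}$. Interpolation in the scale $\mathcal H^s$, which holds with constant one, gives the same bound on $\mathcal H^\alpha$.

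Consequently, for every $a\in L^2_\mu$,
$$\operatorname{Var}\langle Tu,a\rangle_\mu=\sup_{\|f\|_{\mathcal H^\alpha}\le1}\langle Tf,a\rangle_\mu^2\le(1+Cr)^2\operatorname{Var}\langle u,a\rangle_\mu.$$
Since $Y\circ\Theta=Y$ on $K$, the increments of $v\circ\Theta$ on $K$ have variance at most those of $(1+Cr)v$. The Sudakov–Fernique inequality gives
$$\mathbb E\max_{K^r}(-v)\le\mathbb E\max_K(-v\circ\Theta)\le(1+Cr)\,\mathbb E\max_K(-v),$$
which is the claim. ∎

*Proof of Theorem 2.1(ii).* By Assumptions 3, $K=\overline{\Omega'}$. Moreover there is $R>0$ such that each point of $K$ lies in a ball of radius $R$ contained in $K$. In particular $\mu'(B(x_*,r))\ge cr^d$ for small $r$.

If $\beta<1$, then $Q(cr^d)\le\omega_1(r)$, whose expectation is $O(r^\beta)$.

If $\beta=1$, then for $|z|\le r$,
$$v(x_*+z)-M\le\omega_2(r)+M-v(x_*-z)\le\omega_2(r)+M-\min_{K^r}v.$$
Lemmas 6.6 and 6.7 give $\mathbb EQ(cr^d)\lesssim r$.

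Let $\beta>1$. Put $h=r^{\min\{\beta,2\}}$ if $\beta\ne2$, and $h=r^2\sqrt\Lambda\log\Lambda$ if $\beta=2$. Thus $h\ge r^2$ and $\mathbb E\omega_2(r)\lesssim h$. Choose a unit vector $e$ and $a\in[0,R]$ such that $B(x_*+ae,R)\subset K$. Consider the cylinder
$$\{x_*+z+te:\ z\perp e,\ |z|\le r,\ h/R\le t\le2h/R\}.$$
For small $r$ it lies in this ball. Indeed, $|z|^2+(a-t)^2$ is at most $r^2+R^2-Rt\le R^2$ when $t\le a$, and at most $r^2+t^2\le R^2$ otherwise.

The cylinder is symmetric under $z\mapsto-z$, and $v\ge M$ on it. Hence at each of its points
$$v(x_*+z+te)-M\le v(x_*+z+te)+v(x_*-z+te)-2M\le\omega_2(r)+\frac{4h}R\|\nabla v\|_\infty.$$
Its $\mu'$-measure is at least $chr^{d-1}$, so $\mathbb EQ(chr^{d-1})\lesssim h$.

Put $s=chr^{d-1}$. If $\beta\ne2$, then $h^\kappa\asymp s$. If $\beta=2$, then
$$h^\kappa\asymp s\big(\sqrt\Lambda\log\Lambda\big)^{(d-1)/2}\lesssim s\log^{\vartheta_+}(1/s).$$
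This completes the proof. ∎

### 6.4. Small Noise Limits

*Proof of Theorem 3.1.* We drop the indices from $\ell$, $\Phi$ and $\nu$. By (D), write $v=v'+\zeta$ on $U$, where $\zeta$ is independent of $v'$ and has a Gaussian density $p$. Then $M=M'+\zeta$ with $M'=\min_Kv'$. The function $w=v-M$ on $K$ depends only on $v'$, and hence so do $V$ and $Q$. In particular $\mathbb P(M=0)=0$, $Z:=\mathbb P(M>0)>0$, and $\nu_1=\nu_0(\cdot\mid M>0)$.

*Step 1: reduction to the mass on wrong signs.* Define
$$a=\mathbb E[e^{-\Phi};M<0],\qquad b=\mathbb E[1-e^{-\Phi};M>0],\qquad Z'=\mathbb Ee^{-\Phi}=Z+a-b.$$
Since $\mathbb E|e^{-\Phi}-\mathbf 1_{\{M>0\}}|=a+b$, we have $d_{\rm TV}(\nu,\nu_1)\le(a+b)/Z$. Since $\Phi\ge0$ and $\mathsf m$ vanishes on $\{M\le0\}$, we have $Z'\le1$ and $\nu(\mathsf m)\le\nu_1(\mathsf m)Z/Z'$. Together these give
$$\nu_1(\mathsf m)(a-b)\le|\nu(\mathsf m)-\nu_1(\mathsf m)|\le d_{\rm TV}(\nu,\nu_1)\le\frac{a+b}Z,\tag{6.8}$$
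where $\nu_1(\mathsf m)>0$.

For the level set method $b=0$. For probit, each $v(x)$ with $x\in K$ has density at most $\|p\|_\infty$, so
$$\mathbf Eb\le\int\mathbb E[\ell(v(x));v(x)>0]\,d\mu'(x)\le\|p\|_\infty\int_0^\infty\ell(t)\,dt\lesssim\gamma.$$
This is $o(\delta_{\rm p})$ as $\gamma\to0$, uniformly in $n$. It remains to prove
$$\delta_\bullet(\vartheta_-)\lesssim\mathbf Ea\lesssim\delta_\bullet(\vartheta_+),$$
the second bound under Assumptions 3.

We note in passing that, if $n=\infty$ and $M<0$, then $\mu'\{v<0\}>0$ and so $\Phi\to\infty$ as $\gamma\to0$. Thus $a\to0$ and $Z'\to Z$ under Assumptions 1–2 alone. This proves the convergence asserted in Remark 3.2.

*Step 2: averaging over the samples and over $\zeta$.* For fixed $u$ and finite $n$,
$$\mathbf Ee^{-\Phi}=\Big(1-\int\big(1-e^{-\ell(v)/n}\big)\,d\mu'\Big)^n.$$
The integral is at most $\mu(\Omega')<1$, and $1-e^{-t}\asymp\min\{t,1\}$ for $t\ge0$. Hence
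$$-\log\mathbf Ee^{-\Phi}\asymp\int\min\{\ell(v),n\}\,d\mu',$$
which also holds for $n=\infty$. Put $I(h)=\int\min\{\ell(w-h),n\}\,d\mu'$. Conditioning on $v'$ and writing $M=-h$ gives
$$\mathbb E\int_0^\infty p(-M'-h)e^{-CI(h)}dh\ \le\ \mathbf Ea\ \le\ \mathbb E\int_0^\infty p(-M'-h)e^{-cI(h)}dh.\tag{6.9}$$

We have $\ell_{\rm ls}(-h)=2/\gamma^2$ for $h>0$, and $\ell_{\rm p}(-h)\asymp h^2/\gamma^2$ for $h\ge\gamma$. So the two summands of $\delta=\delta_\bullet(\vartheta)$ solve $F_\vartheta(h)\ell(-h)\asymp1$ and $F_\vartheta(h)n\asymp1$ respectively. Both left sides increase with $h$, and change by a bounded factor when a small $h$ is doubled. Therefore
$$F_\vartheta(\delta)\min\{\ell(-\delta),n\}\asymp1.\tag{6.10}$$

*Step 3: the lower bound.* Take $\vartheta=\vartheta_-$. Since $\ell$ is nonincreasing and at most $\log2$ on $(0,\infty)$, for $0<h\le\delta$ we have
$$I(h)\le V(\delta)\min\{\ell(-\delta),n\}+\log2.$$
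By Theorem 2.1(i), for a large constant $R$, the event
$$\{V(\delta)\le CF_\vartheta(\delta),\ |M'|\le R\}$$
has probability bounded below. On it, $I(h)\lesssim1$ by (6.10), and $p(-M'-h)\gtrsim1$, for all $0<h\le\delta$. Thus (6.9) gives $\mathbf Ea\gtrsim\delta$.

*Step 4: the upper bound.* Take $\vartheta=\vartheta_+$ and $s=F_\vartheta(\delta)$. The range $h\le\delta$ contributes $O(\delta)$ to the right side of (6.9). For $h=\delta+t$ with $t\geq 0$, (6.10) gives
$$I(h)\ge V(t)\min\{\ell(-\delta),n\}\gtrsim V(t)/s.$$
Now
$$e^{-cV(t)/s}=\int_0^\infty ce^{-c\lambda}\mathbf 1_{\{V(t)<\lambda s\}}\,d\lambda,$$
and the set $\{t\ge0:V(t)<\lambda s\}$ has length $Q(\lambda s)$. Use $p\le\|p\|_\infty$ when $\lambda s\le s_0$, and $\int p=1$ otherwise. This gives
$$\mathbf Ea\lesssim\delta+\int_0^{s_0/s}e^{-c\lambda}\,\mathbb EQ(\lambda s)\,d\lambda+e^{-cs_0/s}.$$
By Theorem 2.1(ii) and the monotonicity of $Q$, we have $\mathbb EQ(\lambda s)\lesssim(1+\lambda)^{1/\kappa}\delta$ in this range. Hence $\mathbf Ea\lesssim\delta$. ∎

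### 6.5. Corners and Irregular Regions

*Proof of Proposition 3.3.* (i) Section 6.4 uses the value of $\kappa$ and Assumptions 3 only through Theorem 2.1. It therefore suffices to prove that theorem for polytopes, with exponent $d$ and $\vartheta_\pm=0$.

Since $\mu'(B(x_*,r))\ge cr^d$, we have $Q(cr^d)\le r\|\nabla v\|_\infty$. This gives its second part.

For the first part, choose a vertex $z_0$ of $\Omega^+$ and a vector $e$ such that $e\cdot(z-z_0)\ge2|z-z_0|$ on $\Omega^+$. By (S), with positive probability $|\nabla v-e|<1$ on $\Omega^+$ and $v>v(z_0)+1$ on $\Omega^-$. On this event $N(h)\subset B(z_0,h)$ for $h<1$, so $V(h)\lesssim h^d$.

(ii) Take two disjoint closed balls in $\Omega$, and let $\Omega^-$ be the interior of the first. Inside the second choose balls $B_1,B_2,\dots$, each at positive distance from the union of the others. Define
$$E_k=\{-2<u<0\text{ on }B_k,\quad u>0\text{ on }B_i\text{ for all }i\ne k,\quad u<0\text{ on }\Omega^-\}.$$
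By (S), applied with the two original balls as labelled sets, $p_k=\mathbb P(E_k)>0$.

Choose $\gamma_k\downarrow0$, with $\gamma_1\le1$, such that $\omega\le p_k/k$ on $(0,\gamma_k]$. Let $\Omega^+$ be the union of open balls $B_k'\subset B_k$ with $\mu(B_k')\le\gamma_{k+1}^2$. If $\gamma_{k+1}\le\gamma\le\gamma_k$, then on $E_k$,
$$\Phi\le\gamma_{k+1}^2\,\ell(-2)+\log2\le C.$$
Since $Z'\le1$ and $\nu_1(E_k)=0$, the total variation distance is at least $e^{-C}p_k$. For large $k$ this exceeds $\omega(\gamma)$. ∎

### 6.6. Passage from Discrete to Continuum

Let $\lambda_k^{(n)}$ be the eigenvalues of $s_nL$, with eigenvectors $q_k^{(n)}$ orthonormal in $L^2_{\mu_n}$. Under the hypotheses of Theorem 4.1, the following statements hold with probability one.

- There are maps $T_n$ pushing $\mu$ forward to $\mu_n$ with $\|T_n-\mathrm{Id}\|_\infty=o(\varepsilon_n)$ [10].
- For each $k$, $\lambda_k^{(n)}\to\lambda_k$. The sequence $q_k^{(n)}\circ T_n$ is precompact in $L^2_\mu$, and its limit points are eigenfunctions of $\mathcal L$ with eigenvalue $\lambda_k$ [11, Theorem 1.2].
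- $\mathbf 1_{\Omega'}\circ T_n\to\mathbf 1_{\Omega'}$ in $L^1_\mu$. To see this, approximate $\mathbf 1_{\Omega'}$ by a sequence of uniformly continuous functions, and apply the law of large numbers to each error.

*Proof of Theorem 4.1.* Fix such a realization, take $n$ large, and write $\varepsilon=\varepsilon_n$.

*Step 1: a bound on the eigenvalues.* We use the smoothing argument of [6]. For a function $f$ on the graph, let $\tilde f=f\circ T_n$. For a small constant $c_0$,
$$\langle f,s_nLf\rangle_{\mu_n}\gtrsim\mathcal E:=\varepsilon^{-d-2}\iint_{x,z\in\Omega,\ |x-z|\le c_0\varepsilon}|\tilde f(x)-\tilde f(z)|^2\,dx\,dz.$$
Let $\bar f(x)=\int_\Omega k(x,z)\tilde f(z)\,dz$, where $k(x,\cdot)$ is $\varphi(2(x-\cdot)/(c_0\varepsilon))$ normalized to have integral one over $\Omega$. The regularity of $\partial\Omega$ gives $|k|\lesssim\varepsilon^{-d}$ and $|\nabla_xk|\lesssim\varepsilon^{-d-1}$. Since $\int_\Omega\nabla_xk\,dz=0$, the Cauchy–Schwarz inequality yields
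$$\|\bar f-\tilde f\|_{L^2}^2\lesssim\varepsilon^2\mathcal E,\qquad\|\nabla\bar f\|_{L^2}^2\lesssim\mathcal E.$$
If $\varepsilon^2\lambda_k^{(n)}$ is below a small constant, then $\|\bar f\|_{L^2_\mu}\ge\frac12\|f\|_{L^2_{\mu_n}}$ on the span of the first $k$ eigenvectors. The min-max principle then gives $\lambda_k\lesssim\lambda_k^{(n)}$. In all cases, therefore, $\lambda_k^{(n)}\gtrsim\min\{\lambda_k,\varepsilon^{-2}\}$. For $k_0\ge1$ this gives
$$\sum_{k_0<k\le n}(\lambda_k^{(n)}+\tau^2)^{-\alpha}\lesssim\sum_{k>k_0}\lambda_k^{-\alpha}+n\varepsilon^{2\alpha}.\tag{6.11}$$

*Step 2: convergence of the normalizing constants.* Every subsequence has a further subsequence along which the $q_k^{(n)}\circ T_n$ converge to an orthonormal eigenbasis $(q_k)$. As in [9, 20], couple the priors through independent standard normal variables $\xi_k$:
$$u_n=\sum_{k\le n}(\lambda_k^{(n)}+\tau^2)^{-\alpha/2}\xi_kq_k^{(n)},\qquad u=\sum_k(\lambda_k+\tau^2)^{-\alpha/2}\xi_kq_k.$$
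By (6.11) and $n\varepsilon^{2\alpha}\to0$, we have $\mathbb E\|u_n\circ T_n-u\|_{L^2_\mu}^2\to0$.

Both losses are continuous away from $0$ and grow at most quadratically. Also $u\neq0$ a.e. on $\Omega'$, almost surely. Writing $\Phi_\bullet^{\gamma,n}(u_n)$ as an integral against $\mu$ by means of $T_n$, Vitali's theorem gives $\Phi_\bullet^{\gamma,n}(u_n)\to\Phi_\bullet^{\gamma,\infty}(u)$ in probability. Thus, for every $\gamma$,
$$Z_\bullet^{\gamma,n}:=\int e^{-\Phi_\bullet^{\gamma,n}}d\nu_0^{(n)}\ \longrightarrow\ Z_\bullet^\gamma:=\int e^{-\Phi_\bullet^{\gamma,\infty}}d\nu_0.$$
The limit does not depend on the subsequence, so the whole sequence converges.

*Step 3: conclusion.* For every $\gamma'>0$ we have $\nu_0^{(n)}(B_n)\le Z_{\rm ls}^{\gamma',n}$. Letting $n\to\infty$ and then $\gamma'\to0$ gives $\limsup_n\nu_0^{(n)}(B_n)\le Z$.

Now $\pi^n(B_n)=1$, whereas $\pi_\bullet^{\gamma,n}(B_n)\le\nu_0^{(n)}(B_n)/Z_\bullet^{\gamma,n}$. Hence
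$$\liminf_{n\to\infty}d_{\rm TV}(\pi_\bullet^{\gamma,n},\pi^n)\ge\frac{Z_\bullet^\gamma-Z}{Z_\bullet^\gamma}.$$
The denominator is at most one. By section 6.4 with $n=\infty$, the numerator is $a-b\gtrsim\delta_\bullet(\vartheta_-)$. ∎
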